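# RANDOM EDGE with 49% perfect advice can be exponential on abstract cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matoušek and Szabó constructed acyclic unique-sink orientations of the $n$-dimensional cube on which the pivot rule RANDOM EDGE needs $\exp(\Omega(n^{1/3}))$ steps. Hansen and Zwick raised this to $\exp(\Omega(\sqrt{n\log n}))$. We prove a lower bound of $\exp(\Omega(n))$ that survives perfect advice. It holds with high probability, from a random start, even if each step is handed with a fixed probability $\beta<1/2$ to an adviser who knows the whole orientation. At $\beta=1/2$ the adviser can always finish in $O(n^2)$ expected steps.

This is one case of a lower bound for all rules, however well informed, that spread their choice over many edges. Another case is that taking any one of $K$ randomly sampled improving edges can need $\exp(\Omega(n/K))$ steps, for $K$ up to a small constant times $n$. We also improve the upper bound on the expected time of plain RANDOM EDGE on abstract cubes from about $1.8^n$ to $O(n^6\,1.5^n)$. Our orientations are not claimed to come from linear programs.

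## 1 Introduction

The simplex method walks along improving edges of a polytope, and a *pivot rule* selects the edge at each step. Ever since Klee and Minty [12] exhibited an exponentially long walk on a deformed cube, cubes have been a standard test for pivot rules. On a cube, some improving path of length at most the dimension always leads to the optimum. The only difficulty is to follow such a path.

**Abstract cubes and worst-case bounds.** An *acyclic unique-sink orientation* (AUSO) of the $n$-cube is an orientation of its edges, without directed cycles, in which every face has exactly one sink. The notion goes back to Williamson Hoke [17] and Kalai [11]. A generic linear function on a combinatorial cube induces an AUSO, but most AUSOs do not arise in this way.

The rule RANDOM FACET finds the sink in at most $e^{2\sqrt n}$ expected steps (see Gärtner [4]). Hansen and Zwick [10] recently obtained $e^{\sqrt{(2+o(1))n}}$ with an algorithm that may also jump. In the other direction, Baligács, Disser and Mosis [2] proved that every algorithm that learns the orientation through vertex queries needs $n^{\Omega(\log n)}$ of them.

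**Random edge.** RANDOM EDGE leaves the current vertex along a uniformly random outgoing edge. Matoušek and Szabó [14] found AUSOs on which, from a random start, it makes $e^{\Omega(n^{1/3})}$ steps with probability $1-e^{-\Omega(n^{1/3})}$. Friedmann, Hansen and Zwick [3] proved a bound of $e^{\Omega(n^{1/4})}$ for actual linear programs. The best lower bound for AUSOs that we know of in the literature is $e^{\Omega(\sqrt{n\log n})}$, by Hansen and Zwick [9]. The best upper bound is about $1.80^n$, by Hansen, Paterson and Zwick [8], improving on Gärtner and Kaibel [5].

One might blame these lower bounds on the ignorance of RANDOM EDGE. We show that it is enough for a rule to spread its choice, whatever it knows.

**Diffuse rules.** For us a pivot rule assigns, to each directed path not ending at the sink, a probability distribution on the edges leaving the last vertex. The assignment may depend on the entire orientation. We call the rule *$(k,D,\eta)$-diffuse* if, whenever the last vertex has outdegree at least $D$, every set of at most $k$ outgoing edges has total probability at most $\frac12-\eta$.

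Nothing is required at vertices of smaller outdegree. A diffuse rule may also give probability zero to most edges, and so avoid chosen coordinates for a long time.

**Theorem 1.** *For every $\eta\in(0,\frac12)$ there is $c>0$ with the following property. For all integers $n,k,D$ with $1/c\le k\le D\le cn$ there is an AUSO of the $n$-cube on which every $(k,D,\eta)$-diffuse rule, started at any vertex at Hamming distance at least $n/4$ from the sink, makes at least $(n/D)^{ck}$ steps with probability at least $1-(n/D)^{-ck}$.*

In the next statement an *adviser* knows the AUSO and the history of the walk, and has unlimited computing power. The models in (b) and (c) are directed versions of the biased walks of Azar et al. [1] and the choice walks of Georgakopoulos et al. [6].

**Corollary 2.** *There is $c_0>0$ such that, in each case below and for all sufficiently large $n$, some AUSO of the $n$-cube forces at least $T$ steps with probability at least $1-1/T$, from a uniformly random start and whatever the adviser does.*

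- *(a) RANDOM EDGE. Here $T=e^{c_0n}$.*
- *(b) For a fixed $\beta<\frac12$, each step is chosen by the adviser with probability $\beta$, and by RANDOM EDGE otherwise. Here $T=e^{c_\beta n}$, where $c_\beta>0$ depends only on $\beta$.*
- *(c) In each step $K$ outgoing edges are sampled uniformly and the adviser picks one of them, where $1\le K\le c_0n$. Here $T=e^{c_0n/K}$.*
- *(d) In each step the adviser lists $L$ distinct outgoing edges (all of them if there are fewer) and a uniformly random one is taken, where $1/c_0\le L\le c_0n$. Here $T=(n/L)^{c_0L}$.*

Since the cube has $2^n$ vertices, the exponents in (a) and (b) have the optimal order. The threshold $\frac12$ in (b) and in Theorem 1 is also optimal (Proposition 7). For plain RANDOM EDGE we narrow the remaining gap from above as well.

**Theorem 3.** *On every AUSO of the $n$-cube and from every start, the expected number of steps of RANDOM EDGE is at most $14n^6(3/2)^n$.*

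**Remarks and further work.**

1. Parts (c) and (d) cover every criterion for comparing candidate edges, including their true distance from the sink. By (d), randomizing among the $\lceil\sqrt n\,\rceil$ best edges under any criterion is slower in the worst case than RANDOM FACET. We do not know whether the dependence on $K$ and $L$ is tight.

2. Theorem 1 does not apply to deterministic rules or to RANDOM FACET, which may concentrate on a single edge. We also make no claim about realizability.

3. Our constants are very small. The base of the exponential for RANDOM EDGE remains open.

## 2 Preliminaries and a simpler construction

**Preliminaries on AUSOs.** Vertices of the cube are subsets of an $n$-element set of coordinates, so a step adds or removes one element. The *outmap* $s_A(v)$ of an orientation $A$ is the set of coordinates whose edges leave $v$. The outmap of an AUSO is a bijection [16], so exactly $\binom nd$ vertices have outdegree $d$. The *uniform* AUSO towards a vertex $t$ has outmap $v\mapsto v\triangle t$, where $\triangle$ is the symmetric difference.

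**Lemma 4 (Blowup)** [15, Lemma 3]; see also [14, Lemma 2]. *Let $X$ and $Y$ be disjoint. Let $A$ be an AUSO on the subsets of $X$, and for each $u\subseteq X$ let $B_u$ be an AUSO on the subsets of $Y$. Then $v\mapsto s_A(v\cap X)\cup s_{B_{v\cap X}}(v\cap Y)$ is the outmap of an AUSO on the subsets of $X\cup Y$.*

A set of vertices is *closed* in an AUSO if no edge leaves it. A closed set that meets a face contains the sink of that face, because each vertex of the face has a directed path to this sink. The next lemma extends the hypersink reorientation of Schurr and Szabó [15] from closed faces to arbitrary closed sets.

**Lemma 5 (Gluing).** *Let $\pi$ map the vertices of the cube to a finite linearly ordered set. For each element $\alpha$ of this set, let $A_\alpha$ be an AUSO in which both $\{\pi\ge\alpha\}$ and $\{\pi>\alpha\}$ are closed. Then $v\mapsto s_{A_{\pi(v)}}(v)$ is the outmap of an AUSO, and $\pi$ never decreases along its edges.*

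**Proof.** If $u,v$ are adjacent and $\pi(u)<\pi(v)$, then both $A_{\pi(u)}$ and $A_{\pi(v)}$ direct their edge from $u$ to $v$. So the orientation is well defined and $\pi$ never decreases. A directed cycle would have a constant value $\alpha$ and would be a cycle of $A_\alpha$, which is impossible.

Let $F$ be a face and let $\gamma$ be the maximum of $\pi$ on $F$. A vertex $v$ is a sink of $F$ exactly if it is the sink of $F$ in $A_{\pi(v)}$. For $\alpha<\gamma$, the sink of $F$ in $A_\alpha$ lies in $\{\pi>\alpha\}$, so no sink has value $\alpha$. The sink of $F$ in $A_\gamma$ lies in $\{\pi\ge\gamma\}$, so it has value $\gamma$. Hence it is the only sink of $F$. □

**A simpler construction.** This informal description is not used in the proofs. Take many sets $S_1,S_2,\dots$ of equal size with small pairwise intersections. The *stage* of a vertex is the first $j$ for which it contains many elements of $S_j$. In stage $j$ we would like all edges to point towards $S_{j+1}$. A walk that starts near $S_j$ then unloads $S_j$ while it loads $S_{j+1}$, and the process repeats.

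As in [14], the walk is kept away from the sink by a supply of edges that add elements. Unlike there, we use no recursion. The same coordinates serve in exponentially many stages.

Two things go wrong. First, about half of the outgoing edges unload $S_j$. A diffuse rule can use only these and leave the stage with nothing loaded. We therefore cut $S_j$ into small *windows*, which come up for unloading one at a time.

Second, loading may refill a set of an earlier stage, which violates the hypothesis of Lemma 5. A well-informed rule can provoke this by leaving elements behind in the right places. We therefore *block* such additions, and show that few elements get blocked.

## 3 Diffuse walks and the threshold one half

Suppose that at each vertex of an AUSO at most $k$ outgoing edges are declared *special*, and the others *ordinary*. Fix $h>0$. A stretch of consecutive steps is *lucky* if

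- (L1) it has at least $h/2$ steps,
- (L2) each of its steps leaves a vertex of outdegree at least $D$, and
- (L3) the number of ordinary steps minus the number of special steps is less than $\eta h/2$.

**Proposition 6.** *For a $(k,D,\eta)$-diffuse rule, the stretch between two given stopping times is lucky with probability at most $e^{-\eta^2h/4}$.*

**Proof.** Let $\xi_i=1$ if the $i$th step of the stretch is ordinary, and $\xi_i=-1$ if it is special. At a vertex of outdegree at least $D$, the conditional expectation of $\xi_i$ given the past is at least $2\eta$. By Hoeffding's lemma, the conditional expectation of $e^{-\eta\xi_i}$ is then at most $e^{-2\eta^2+\eta^2/2}$. Consider
$$Z_t=\exp\Bigl(-\eta(\xi_1+\dots+\xi_t)+\tfrac32\eta^2t\Bigr),$$
stopped at the end of the stretch or at its first vertex of outdegree less than $D$, whichever comes first. This is a nonnegative supermartingale with $Z_0=1$. On a lucky stretch its final value exceeds $\exp(-\eta^2h/2+3\eta^2h/4)=e^{\eta^2h/4}$. Markov's inequality finishes the proof. □

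**Proposition 7.** *On every AUSO of the $n$-cube, the adviser in Corollary 2(b) with $\beta=\frac12$ can reach the sink in at most $n(n+1)$ expected steps.*

**Proof.** A vertex other than the sink has an outgoing edge in the smallest face containing it and the sink. This edge reduces the distance $x$ to the sink, and the adviser takes it. Put $f(x)=x(2n+1-x)$. A step towards the sink decreases $f$ by $2n-2x+2$, and a step away increases it by $2n-2x\ge0$. So $f$ drops by at least 1 per step in expectation, while $0\le f\le n(n+1)$. □

At a vertex of outdegree at least $D$, this rule gives any $k$ edges probability at most $\frac12+\frac k{2D}$. Hence Theorem 1 becomes false if $\frac12-\eta$ is replaced by $\frac12+\eta$.

## 4 The construction

Here we prove Theorem 1. Given $\eta$, put
$$g=\lceil28/\eta\rceil,\qquad m=4g+1,\qquad c=(3gm)^{-4}.$$
Given $n,k,D$ as in the theorem, put
$$\lambda=\Bigl\lfloor\frac k{gm}\Bigr\rfloor,\qquad \theta=m\lambda,\qquad w=g\theta,\qquad q=\bigl\lfloor\sqrt{n/D}\bigr\rfloor,$$
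$$r=\Bigl\lfloor\frac n{16wq}\Bigr\rfloor,\qquad h=rw,\qquad \sigma=r\theta=\frac hg.$$
Then $\lambda\ge1$, $w\le k$ and $q\ge(3gm)^2$. Since $n\ge Dq^2\ge wq^2$, we have $n/(16wq)\ge1$, and so $h\ge n/(32q)\ge Dq/32$. We record that
$$\sigma\ge D,\qquad h\ge18\sigma,\qquad \eta h/2\ge14\sigma. \tag{1}$$

**Trays, windows and segments.** A word in $[q]^w$ agrees in at least $\lambda$ positions with at most
$$\binom w\lambda q^{w-\lambda}\le(3gm)^\lambda q^{w-\lambda}\le q^{w-\lambda/2}$$
words. The greedy Gilbert–Varshamov argument therefore gives $M=\lceil q^{\lambda/2}\rceil$ words $z_1,\dots,z_M$, any two of which agree in at most $\lambda$ positions.

We split the $n$ coordinates into
$$N=\{0,1\}\times[r]\times[w]\times[q]\qquad\text{and}\qquad P=\{1,\dots,p\},$$
where $|N|=2hq\le n/8$ and $p=n-|N|$. Fixing the first two components divides $N$ into $2r$ *trays*. For $j\in[M]$ and $a\in[r]$, define the *window* $W_{j,a}$ and the *segment* $S_j$ by
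$$W_{j,a}=\{(j\bmod2,\ a,\ i,\ z_j(i)):i\in[w]\},\qquad S_j=\bigcup_{a=1}^rW_{j,a}.$$
A window has $w$ elements and a segment has $h$. Two different windows share at most $\lambda$ elements. The $2r$ windows of two consecutive segments lie in distinct trays.

Let $W$ be a window and $v$ a vertex. Another window $W'$ in the same tray is *critical* for $W$ at $v$ if $|W'\cap(v\cup W)|\ge\theta$. An element of $W$ is *blocked* at $v$ if it lies in a critical window. The set of blocked elements of $W$ depends only on the elements of $v$ that lie in this tray but outside $W$. It can only shrink when such elements are removed.

**Stages and the orientation.** The *stages*, in increasing order, are the elements $1,\dots,p$ of $P$, then the pairs $(j,a)$ in lexicographic order, and finally $\infty$. Stage $i\in P$ *catches* $v$ if $i\in v$. Stage $(j,a)$ catches $v$ if $|v\cap W_{j,a}|\ge\theta$. Stage $\infty$ catches every vertex. Let $\pi(v)$ be the first stage that catches $v$.

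In stage $(j,a)$, the *open* windows are the $W_{j,a'}$ with $a'>a$ and, if $j<M$, all windows of $S_{j+1}$. For each stage $\alpha$ we define a *target* $t_\alpha(v)$:

- for $i\in P$, $t_i(v)=\{i+1,\dots,p\}\cup S_1$;
- $t_{(j,a)}(v)$ consists of the elements of open windows that are not blocked at $v$;
- $t_\infty(v)=\emptyset$.

Our orientation $A$ is given by
$$s_A(v)=v\triangle t_{\pi(v)}(v).$$

**Lemma 8.** *$A$ is an AUSO with sink $\emptyset$, and the stage never decreases along its edges.*

**Proof.** Let $A_\alpha$ have outmap $v\mapsto v\triangle t_\alpha(v)$. For $\alpha\in P$ and for $\alpha=\infty$ this is a uniform AUSO. For $\alpha=(j,a)$, let $Q$ be the union of the open windows. These windows lie in distinct trays, so $t_\alpha(v)$ is a subset of $Q$ that depends only on $v\setminus Q$. Thus $A_\alpha$ is a blowup of a uniform AUSO by uniform AUSOs, and Lemma 4 applies.

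To use Lemma 5, it suffices to prove the following. If $v\to v'$ is an edge of $A_\alpha$ and a stage $\gamma\le\alpha$ does not catch $v$, then $\gamma$ does not catch $v'$.

This is clear if the edge removes an element. So suppose that it adds $x\in t_\alpha(v)$. If $\alpha\in P$, then $x\notin\{1,\dots,\alpha\}$ and we are done. If $\alpha=(j,a)$, then $x$ is an unblocked element of an open window $W$. The only stages affected are those whose window $W'$ contains $x$. For $\gamma\le\alpha$, such a window differs from $W$ and lies in the same tray. It is not critical, so $|W'\cap v'|\le|W'\cap(v\cup W)|<\theta$.

Finally, $\emptyset$ has stage $\infty$ and no outgoing edge. □

**Lemma 9.** *Let $W$ be a window, and let $Y$ be the set of elements of $v$ that lie in the tray of $W$ but outside $W$. At most $\theta+|Y|/2$ elements of $W$ are blocked at $v$.*

**Proof.** A critical window meets $W$ in at most $\lambda$ elements, so it meets $Y$ in at least $(m-1)\lambda$ elements. If there are fewer than $m$ critical windows, they block fewer than $m\lambda=\theta$ elements. Otherwise, inclusion–exclusion for $m$ of them gives
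$$|Y|\ge m(m-1)\lambda-\binom m2\lambda=2gm\lambda=2w.$$
In this case $W$ has at most $|Y|/2$ elements altogether. □

**Epochs.** At a vertex of stage $i\in P$, the only special edge is the one removing $i$. At a vertex of stage $(j,a)$, the special edges are those removing an element of $W_{j,a}$. In stage $\infty$ there are none. So no vertex has more than $w\le k$ special edges.

Consider a directed path that ends at the sink. *Epoch $0$* consists of its steps from vertices with stage in $P$. For $j\ge1$, *epoch $j$* consists of its steps from vertices with a stage of the form $(j,a)$. By Lemma 8 the epochs are consecutive stretches of the path.

Call $v$ *ready for $j$* if $\pi(v)\ge(j,1)$ and $|v\triangle S_j|\le8\sigma$. Such a vertex contains at least $h-8\sigma\ge r\theta$ elements of $S_j$. Some window of $S_j$ therefore contains at least $\theta$ of them, and the stage of $v$ has the form $(j,a)$.

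The next lemma holds for every directed path and involves no randomness.

**Lemma 10.** *Let $0\le j<M$, and let $v$ be the first vertex of epoch $j$. Suppose that $|v|\ge n/4$ if $j=0$, and that $v$ is ready for $j$ if $j\ge1$. Then the epoch has at least $h/2$ steps. Unless it is lucky, its last vertex $v'$ is ready for $j+1$.*

**Proof.** We have $\pi(v')\ge(j+1,1)$ by the definition of an epoch. So for readiness we only need to bound $|v'\triangle S_{j+1}|$.

First let $j=0$. Then $|v\cap P|\ge n/8\ge|N|\ge h$ and $v'\cap P=\emptyset$, which gives (L1). Every removal from $P$ in this epoch is special. So the number of special steps is $|v\cap P|$ plus the number of additions to $P$. The ordinary steps are these additions and at most $|N|$ steps in $N$, each of which moves towards $S_1$. Hence (L3) holds.

If the epoch is not lucky, then some step leaves a vertex $u$ of outdegree less than $D\le\sigma$. Thus $|(u\cap N)\triangle S_1|<\sigma$. This distance does not increase during the epoch, so $|v'\triangle S_1|<\sigma$.

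Now let $j\ge1$ and put $R=S_j\cup S_{j+1}$. All targets during the epoch are subsets of $R$, so no element outside $R$ is added. Each tray contains exactly one window of $S_j$ or $S_{j+1}$. Consequently the blocked parts of these $2r$ windows only shrink during the epoch. Let $B$ be the union of these blocked parts at $v$. By Lemma 9,
$$|B|\le2r\theta+\tfrac12|v\setminus R|\le6\sigma. \tag{2}$$

Call $W_{j,a}$ *passed* when the stage exceeds $(j,a)$. At the first vertex of the epoch where it is passed, it contains fewer than $\theta$ elements of that vertex. Nothing is added to it later in the epoch. So if $b$ steps of the epoch remove an element from a passed window, then
$$b+|v'\cap S_j|\le r\theta=\sigma. \tag{3}$$
In particular, the epoch has at least $|v\cap S_j|-|v'\cap S_j|\ge h-9\sigma\ge h/2$ steps. If it is not lucky, then (L2) or (L3) fails.

*Case 1: (L2) fails.* Some step leaves a vertex $u$ of outdegree less than $\sigma$. The disjoint sets $u\setminus R$ and $S_{j+1}\setminus(B\cup u)$ are contained in $s_A(u)$, so together they have fewer than $\sigma$ elements. Neither set grows as $u$ moves on through the epoch, since the elements of $S_{j+1}\setminus B$ stay in the target. By (2) and (3),
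$$|v'\triangle S_{j+1}|\le\sigma+|B|+|v'\cap S_j|\le8\sigma.$$

*Case 2: (L3) fails.* By (1), the ordinary steps outnumber the special ones by at least $14\sigma$. We follow the Hamming distance to $R$, which is at most $h+8\sigma$ at $v$. A special step increases it by 1. An ordinary step decreases it by 1, with two exceptions that increase it by 1:

- the removal of an element from a passed window, which happens $b$ times;
- the removal of a blocked element from an open window.

The second exception occurs at most once for each element of $B$. Indeed, an element can be added back only when it is unblocked, and it then stays unblocked. Hence
$$|v'\triangle R|\le h+8\sigma-14\sigma+2b+2|B|.$$
Since $R$ is the disjoint union of $S_j$ and $S_{j+1}$, (2) and (3) give
$$|v'\triangle S_{j+1}|=|v'\triangle R|-h+2|v'\cap S_j|\le-6\sigma+2|B|+2\bigl(b+|v'\cap S_j|\bigr)\le8\sigma.\qquad\square$$

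**Proof of Theorem 1.** Start a $(k,D,\eta)$-diffuse rule on $A$ at a vertex with at least $n/4$ elements. If none of the epochs $0,\dots,M-1$ is lucky, then Lemma 10 applies to each of them in turn, and the walk makes at least $M$ steps.

Epochs begin and end at stopping times, so Proposition 6 applies to them. From $h\ge Dq/32\ge gm\lambda q/32$ and $\eta^2gm\ge4\cdot28^2$ we get $\eta^2h/4\ge\lambda q$. The probability that one of the $M$ epochs is lucky is therefore at most
$$Me^{-\lambda q}\le q^\lambda q^{-2\lambda}=q^{-\lambda}.$$
Finally, $q\ge(n/D)^{1/4}$ and $\lambda\ge k/(2gm)$. Thus
$$M\ge q^{\lambda/2}\ge(n/D)^{k/(16gm)}\ge(n/D)^{ck},$$
which gives both bounds of the theorem. □

**Proof of Corollary 2.** A random vertex has fewer than $n/4$ elements with probability at most $e^{-n/8}$, which is at most $(n/D)^{-ck}$. Also $(n/D)^{ck}\ge1/c\ge4$. So Theorem 1 gives the required conclusion with $T=(n/D)^{ck/2}$, and it remains to choose the parameters.

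In (b), any $k$ edges at a vertex of outdegree at least $D$ have probability at most $\beta+k/D$. Take $\eta=(\frac12-\beta)/2$, $D=\lfloor cn\rfloor$ and $k=\lfloor\eta D\rfloor$. Part (a) is the case $\beta=0$.

In (c) this probability is at most $Kk/D$. Take $\eta=\frac14$, $D=\lfloor cn\rfloor$ and $k=\lfloor D/(4K)\rfloor$.

In (d) take $\eta=\frac14$, $D=L$ and $k=\lfloor L/4\rfloor$.

For sufficiently small $c_0$ and $c_\beta$, these choices satisfy the hypotheses of Theorem 1 and give the stated values of $T$. □

## 5 An upper bound

Here we prove Theorem 3. As in [5, 8], we show that RANDOM EDGE skips many vertices of a topological order. We weight each vertex $z$ by $2^{-d(z)}$, where $d(z)$ is its outdegree. The total weight is $\sum_d\binom nd2^{-d}=(3/2)^n$, an expression that also appears in [8] as a bound for RANDOM JUMP. Put $\tau=n^2$.

**Lemma 11.** *Let $z$ be a vertex with $d=d(z)\ge1$. From any start, the probability that RANDOM EDGE makes $\tau$ steps, all from vertices of outdegree at least $d$, and then is at $z$, is at most $3\cdot2^{-d}$.*

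**Proof.** Let $X_i$ be the distance to $z$ after $i$ steps. At a vertex of outdegree at least $d$, it decreases with probability at most $X_i/d$.

Let $E_i$ be the Ehrenfest chain on $\{0,\dots,d\}$, which goes down with probability $E_i/d$ and up otherwise. Choose $E_0\in\{0,1\}$ with the parity of $X_0$. While the outdegrees are at least $d$, we can couple the two processes so that $E_i\le X_i$. Indeed, if they are equal, we let $X$ go down only when $E$ does. Otherwise they differ by at least 2, and one step cannot reverse their order. So the probability in question is at most $\Pr[E_\tau=0]$.

The chain $E_i$ is the Hamming weight of the simple random walk on $\{0,1\}^d$. This walk has the $\pm1$-valued characters as eigenvectors, with eigenvalues $1-2j/d$ of multiplicity $\binom dj$ (see [13, Chapter 12]). Hence
$$\Pr[E_\tau=0]\le2^{-d}\sum_{j=0}^d\binom dj\Bigl|1-\frac{2j}d\Bigr|^\tau\le2^{-d}\bigl(2+2^de^{-2\tau/d}\bigr)\le3\cdot2^{-d}.\qquad\square$$

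**Proof of Theorem 3.** Fix a topological order, and let $\Phi(v)$ be the total weight of the vertices after $v$. Then $\Phi$ decreases along the walk and lies between $0$ and $(3/2)^n$. Divide the walk into rounds of $\ell=n\tau$ steps, and put $\varepsilon=1/(6\ell)$.

Consider a round $v_0,\dots,v_\ell$ that does not reach the sink. Call a time $t\in[\tau,\ell]$ *low* if $d(v_i)\ge d(v_t)$ for all $i$ with $t-\tau\le i<t$. A low time exists. To find one, start with $t=\ell$, and while $t$ is not low, go back by at most $\tau$ steps to a vertex of smaller outdegree. This happens at most $n-1$ times, so $t$ stays at least $\tau$.

Let $U$ be the set of non-sink vertices $z$ after $v_0$ with $\Phi(v_0)-\Phi(z)\le\varepsilon$. Its total weight is at most $\varepsilon$. For each $t$ and each $z\in U$, Lemma 11 applied at time $t-\tau$ shows that $t$ is low and $v_t=z$ with probability at most $3\cdot2^{-d(z)}$. So the walk is in $U$ at some low time with probability at most $3\ell\varepsilon=\frac12$.

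Therefore each round, given the past, has probability at least $\frac12$ of reaching the sink or decreasing $\Phi$ by more than $\varepsilon$. At most $(3/2)^n/\varepsilon+1$ rounds can do so. The expected number of steps is thus at most
$$2\ell\bigl(6\ell(3/2)^n+1\bigr)\le14n^6(3/2)^n.\qquad\square$$
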